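# Intersection Relations between Moving Regions: A Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the spatio-temporal logics obtained by adding a finite set of *intersection relations* to the spatial logic $\mathcal{RC}_2$ ($\mathcal{RCC}$-8 with complements of regions) and combining the result with the temporal logic $\mathcal{PTL}$, whose next-time operator may also be applied to regions. An intersection relation declares certain intersections of the interiors, boundaries and exteriors of its arguments to be empty. Over arbitrary topological spaces, with time modelled by $\mathbb N$, $\mathbb Z$ or finite linear orders, every such logic is PSPACE-, EXPSPACE- or 2EXPSPACE-complete, and explicit decidable criteria tell which. There is one largest class of relations that stays in PSPACE, and there are exactly three maximal classes that stay in EXPSPACE. In particular, the 9-intersection calculus over arbitrary regular closed regions is EXPSPACE-complete in this setting, while adding the single relation $X\cap Y\subseteq Z$ to $\mathcal{RC}_2$ gives a 2EXPSPACE-complete logic.

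## 1. Introduction

For static qualitative reasoning about space, the choice of topological primitives has little effect on worst-case complexity. One may take the relations of $\mathcal{RCC}$-8 (Randell, Cui, & Cohn, 1992), the 9-intersections of Egenhofer and Herring (1991), or their generalisations to many regions. Satisfiability of Boolean combinations of constraints in arbitrary topological spaces is NP-complete in each case.

The choice matters much more once a region can be compared with its own future states, as in the logics of Wolter and Zakharyaschev (2000). Gabelaia, Kontchakov, Kurucz, Wolter, and Zakharyaschev (2005) studied the combinations $\mathcal{PTL}\circ\mathcal L$, in which the next-time operator $\bigcirc$ applies to regions, for a chain of NP-complete spatial languages

$$\mathcal{RCC}\text{-}8\ \subseteq\ \mathcal{RC}_2\ \subseteq\ \mathcal{BRCC}\text{-}8\ \subseteq\ \mathcal{RC}^-\ \subseteq\ \mathcal{RC}.$$

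The first two combinations are PSPACE-complete, the next two EXPSPACE-complete, and the last one 2EXPSPACE-complete. The languages $\mathcal{RC}_2$ and $\mathcal{RC}^-$ were introduced to indicate where the two jumps might occur; see also the survey by Kontchakov, Kurucz, Wolter, and Zakharyaschev (2007).

An application, however, comes with its own stock of relations, and this stock need not be a member of the chain. Consider the following statements:

(A) Today's shoreline has no point in common with tomorrow's.

(B) No point of today's shoreline will be in the interior of the lake tomorrow.

(C) Tomorrow the lake will be the union of today's lake and today's marsh.

(D) Every point shared by the lake and the marsh will belong to the nature reserve tomorrow.

What does it cost to admit the relation used in each of them? Can two affordable relations be expensive together? Can a well-chosen stock of relations produce a complexity that does not occur in the chain?

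*Our aim is to determine the complexity of the temporalised logic for every extension of $\mathcal{RC}_2$ by finitely many intersection relations, interpreted over arbitrary topological spaces and the flows of time $\mathbb N$, $\mathbb Z$ or finite linear orders.*

We show that no further complexity occurs, and we describe exactly which sets of relations belong to each of the three levels. The relation in (A) comes for free. Each of (B) and (C) costs one exponential. Together they cost two, and so does (D) on its own. The PSPACE level extends beyond $\mathcal{RC}_2$ to relations of every arity. At the EXPSPACE level, $\mathcal{RC}^-$ accounts for only one of three incomparable maximal classes.

The form of the result, and the use of definability gadgets to prove it, go back to Schaefer (1978). Classifications in spatial reasoning have mostly concerned the border between P and NP for constraint networks (Jonsson & Drakengren, 1997; Renz & Nebel, 1999) and for finite sequences of networks (Cohen-Solal, 2020). For temporal logics with constraints, Balbiani and Condotta (2002) showed that a completion property yields PSPACE upper bounds, and we use this idea too. Closest to our topic, apart from the work of Gabelaia et al., is that of Artale, Kontchakov, Lutz, Wolter, and Zakharyaschev (2007). They showed, in a setting without topology, that temporalised Krom inclusions between sets are PSPACE-complete, whereas Horn inclusions are EXPSPACE-complete. The relation in (D) and contact between many regions have been studied algebraically (Balbiani & Ivanova, 2019; Carai, Düntsch, Gruszczyński, & Suarez, 2026). We know of no earlier classification of the present kind, and of no earlier tight bound for the temporalised 9-intersections.

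Section 2 defines the logics and states the known results that we use. Section 3 presents the classification and its consequences. Section 4 collects examples in Table 1 and lists open problems. The proofs are given in the appendices.

## 2. Logics of Intersection Relations

### 2.1 Regions and Relations

A *region* is a regular closed, possibly empty, subset $X$ of a topological space. We write $\mathbf IX$ for its interior, $\partial X$ for its boundary, and $-X$ for the closure of its complement. Regions form a Boolean algebra, and terms in the signature of this algebra are called *Boolean region terms*. The symbol $\cap$ always denotes set-theoretic intersection.

An *intersection relation* $R(X_1,\dots,X_n)$, $n\ge1$, is a statement of the form '$\tau$ is the whole space,' where $\tau$ is built from the $X_i$ and $\mathbf IX_i$ using set-theoretic complement and intersection. Equivalently, $R$ declares some of the $3^n$ intersections of interiors, boundaries and exteriors to be empty. Two examples are

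$$\mathsf{DC}(X,Y):\ X\cap Y=\emptyset,\qquad\qquad \mathsf{DR}(X,Y):\ \mathbf IX\cap\mathbf IY=\emptyset .$$

We write $X\le Y$ for $\mathsf{DR}(X,-Y)$, which expresses inclusion. We also write $X=Y$ for two inclusions and $X=\emptyset$ for $\mathsf{DR}(X,X)$. A *literal* is a region variable $X$ or its complement $-X$.

Up to equivalence, the languages of the chain above have the following atomic formulas:

- $\mathcal{RC}_2$: the relations $\mathsf{DC}$ and $\mathsf{DR}$ applied to literals;
- $\mathcal{BRCC}$-8: the same relations applied to Boolean region terms;
- $\mathcal{RC}^-$: statements $\varrho_1\cap\dots\cap\varrho_m=\emptyset$ with Boolean region terms $\varrho_i$;
- $\mathcal{RC}$: arbitrary intersection relations applied to Boolean region terms.

### 2.2 Brooms

Following Gabelaia et al., a *broom* is a space consisting of a root and a nonempty set of leaves. Each leaf is an open point, and the only neighbourhood of the root is the whole broom. A region of a broom is determined by its leaves. It contains the root iff it contains some leaf, and its interior contains the root iff it contains all leaves.

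Hence a broom with an interpretation of a finite set $V$ of variables can be identified with a nonempty set $S\subseteq\{0,1\}^V$ of valuations, which we call a *$V$-broom*. Duplicating a leaf changes nothing. We say that $S$ *meets* a literal if some leaf satisfies it, and denote by $\mathit{Lit}(S)$ the set of literals met by $S$.

A broom over the variables of $R$ is *good* (for $R$) if $R$ holds in it, and *bad* otherwise. Let $R^0=\{s\mid\{s\}\text{ is good}\}$. Since $\mathit{Lit}(S)$ determines the position of the root, we have:

**(b1)** every good broom is a subset of $R^0$;

**(b2)** if $S$ is good, $T\subseteq R^0$ and $\mathit{Lit}(T)=\mathit{Lit}(S)$, then $T$ is good.

Conversely, every family of brooms satisfying (b1) and (b2) is the family of good brooms of an intersection relation: permit exactly the positions taken by the roots of its members.

For a broom $S\subseteq R^0$, its *face* is

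$$[S]=\{s\in R^0\mid \mathit{Lit}(\{s\})\subseteq\mathit{Lit}(S)\}.$$

By (b2), $S$ is good iff $[S]$ is good.

### 2.3 Adding Time

Let $\Gamma$ be a set of intersection relations. The language $\mathcal{PTL}\circ\mathcal{RC}_2(\Gamma)$ is given by

$$\varrho::=X\mid-\varrho\mid\bigcirc\varrho,\qquad\qquad\varphi::=R(\varrho_1,\dots,\varrho_n)\mid\neg\varphi\mid\varphi_1\wedge\varphi_2\mid\varphi_1\,\mathcal U\,\varphi_2\mid\varphi_1\,\mathcal S\,\varphi_2,$$

where $R\in\Gamma\cup\{\mathsf{DC},\mathsf{DR}\}$.

A model consists of a flow of time, a nonempty topological space, and a region for every variable and every moment. At moment $t$, the term $\bigcirc\varrho$ denotes the value of $\varrho$ at $t+1$, or the empty region if $t$ is the last moment. The operators 'until' and 'since' have their usual strict meaning. The languages $\mathcal{PTL}\circ\mathcal L$ for the members $\mathcal L$ of the chain are defined in the same way, by allowing $\bigcirc$ in their region terms.

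Throughout, satisfiability refers to any one fixed choice among $\langle\mathbb N,<\rangle$, $\langle\mathbb Z,<\rangle$ and the class of finite linear orders. We use the following results.

**Theorem 2.1** (Gabelaia et al., 2005, Lemma C.1(ii) and Theorems 3.9–3.11). (i) *Every satisfiable $\mathcal{PTL}\circ\mathcal{RC}$-formula is satisfiable, over the same flow of time, in a disjoint union of brooms.*

(ii) *Satisfiability is* EXPSPACE*-complete for $\mathcal{PTL}\circ\mathcal{BRCC}$-8 and $\mathcal{PTL}\circ\mathcal{RC}^-$, and* 2EXPSPACE*-complete for $\mathcal{PTL}\circ\mathcal{RC}$.*

By (i), two conjunctions of atomic $\mathcal{RC}$-formulas are equivalent iff they hold in the same brooms.

## 3. The Complexity of Temporalised Intersection Relations

### 3.1 Four Classes of Relations

If two regions have disjoint interiors, their intersection is their common border. For $k\ge1$, the following relation says that $Z$ contains no point at which $k$ such borders meet:

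$$\mathsf J_k(Z;X_1,Y_1,\dots,X_k,Y_k):\qquad\bigwedge_{i\le k}\mathsf{DR}(X_i,Y_i)\ \wedge\ \Big(Z\cap\bigcap_{i\le k}(X_i\cap Y_i)=\emptyset\Big).$$

We call $R$ a *border relation* if it is equivalent to a conjunction of formulas obtained by applying $\mathsf{DC}$, $\mathsf{DR}$ and the $\mathsf J_k$ to literals over the variables of $R$.

The other three classes are defined in terms of brooms. A set of valuations is *Krom* if it is definable by propositional clauses with at most two literals. Given a broom $S$ and a valuation $s$, let $s^S$ agree with $S$ on the variables that are constant on $S$, and with $s$ on the others. We call $R$

- *hereditary* if every nonempty subset of a good broom is good;
- *locally Krom* if $[S]$ is Krom for every good $S$;
- *gated* if $s^S\in R^0$ for every good $S$ and every $s\in R^0$.

The last condition says that the constant part of a good broom behaves like an autark assignment in the sense of Monien and Speckenmeyer (1985).

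If $R^0$ is Krom, then $R$ is both locally Krom and gated (Lemma A.1). Border relations are hereditary and have a Krom set $R^0$, so they belong to all three classes.

Membership in each of the four classes is decidable. Indeed, over $n$ variables there are finitely many brooms and, up to repetition of pairs of arguments, finitely many instances of the $\mathsf J_k$.

### 3.2 The Trichotomy

**Theorem 3.1.** *Let $\Gamma$ be a finite set of intersection relations. The satisfiability problem for $\mathcal{PTL}\circ\mathcal{RC}_2(\Gamma)$ over arbitrary topological spaces and the flow $\langle\mathbb N,<\rangle$, the flow $\langle\mathbb Z,<\rangle$, or finite flows of time is*

(i) PSPACE*-complete if all members of $\Gamma$ are border relations;*

(ii) EXPSPACE*-complete if* (i) *does not apply, but the members of $\Gamma$ are all hereditary, or all locally Krom, or all gated;*

(iii) 2EXPSPACE*-complete otherwise.*

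The three complexity classes are distinct by the space hierarchy theorem. The criteria are therefore necessary as well as sufficient, without any complexity-theoretic assumption.

The upper bounds are proved in Appendix B. For (i), we show that eliminating variables from a system of border constraints never produces constraints of more than a fixed length. The three cases of (ii) correspond to three different ways of describing a broom in polynomial space:

- Hereditary relations need only brooms with few leaves.
- Locally Krom relations see only which *pairs* of literals share a leaf.
- For gated relations it is enough to know the position of the root, because the leaves can be recovered from a pool common to all brooms.

The lower bounds are proved in Appendix C. Every relation that is not a border relation lets a broom store $n$ bits and test their conjunction, which suffices to encode corridor tilings.

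For (iii), each of the three failures supplies a gadget. A non-hereditary relation forces new leaves to appear. A relation that is not locally Krom makes leaves compute Boolean functions. A non-gated relation passes information between this computation and the root. Together they simulate all of $\mathcal{PTL}\circ\mathcal{RC}$.

### 3.3 Some Consequences

The results of this section are proved in Appendix D. We start with binary relations. For disc-like regions in the plane, the 9-intersections distinguish just the eight relations of $\mathcal{RCC}$-8. For arbitrary regions they distinguish more, and the difference costs an exponential.

**Corollary 3.2.** *Let $\Gamma$ be a set of entries of the 9-intersection matrix, each read as an emptiness statement. Then $\mathcal{PTL}\circ\mathcal{RC}_2(\Gamma)$ is* EXPSPACE*-complete if some entry in $\Gamma$ intersects a boundary with an interior or an exterior, and* PSPACE*-complete otherwise. No finite set of binary intersection relations leads beyond* EXPSPACE.

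The nine entries together define all atoms of $\mathcal{RC}_2$, so the temporalised 9-intersection calculus is itself EXPSPACE-complete.

Gabelaia et al. used two ternary relations to separate the languages in their chain. The first, $\mathsf{EC3}(X,Y,Z)$, says that three regions with pairwise disjoint interiors have a common point; it is not expressible in $\mathcal{BRCC}$-8. The second is $X\cap Y\subseteq Z$. They lie at opposite ends of our classification.

**Corollary 3.3.** *The logic $\mathcal{PTL}\circ\mathcal{RC}_2$ remains* PSPACE*-complete when extended with $\mathsf{EC3}$, and becomes* 2EXPSPACE*-complete when extended with the single relation $X\cap Y\subseteq Z$.*

Once Boolean region terms are available, only the hereditary class remains at the EXPSPACE level. In this case we can also treat predicates whose definitions involve such terms.

**Corollary 3.4.** *Extend $\mathcal{PTL}\circ\mathcal{BRCC}$-8 with finitely many predicates defined by atomic $\mathcal{RC}$-formulas. The resulting logic is* EXPSPACE*-complete if each of these formulas is equivalent to a conjunction of atomic $\mathcal{RC}^-$-formulas, and* 2EXPSPACE*-complete otherwise.*

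## 4. Conclusion

Table 1 shows how Theorem 3.1 applies to some individual relations.

| | relation $R$ | border | hereditary | locally Krom | gated | $\mathcal{PTL}\circ\mathcal{RC}_2(\{R\})$ |
|---|---|---|---|---|---|---|
| 1 | $\partial X\cap\partial Y=\emptyset$ | yes | yes | yes | yes | PSPACE |
| 2 | $\mathsf{DR}(X,Y)$ and $X\cap Y\cap Z=\emptyset$ | yes | yes | yes | yes | PSPACE |
| 3 | $X\cap Y\cap\partial Z=\emptyset$ | no | yes | yes | yes | EXPSPACE |
| 4 | $\partial X\cap\mathbf IY=\emptyset$ | no | no | yes | yes | EXPSPACE |
| 5 | $X=Y\cup Z$ | no | yes | no | no | EXPSPACE |
| 6 | $\partial Z=\emptyset$, $\partial X=\partial Y$ and $X\cap Z\subseteq Y$ | no | no | yes | no | EXPSPACE |
| 7 | $X,Y,Z$ cover the space and $\partial X=\partial Y=\partial Z$ | no | no | no | yes | EXPSPACE |
| 8 | $X\cap Y\subseteq Z$ | no | no | no | no | 2EXPSPACE |

Table 1: Complexity of satisfiability for some intersection relations. All bounds are tight.

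Rows 5–7 show that none of the three EXPSPACE classes is redundant. Any two of these three relations together give a 2EXPSPACE-complete logic, as do the relations in rows 4 and 5. So the cost of a vocabulary is not determined by the costs of its members.

Three problems remain open.

1. What is the classification when the base language is $\mathcal{RCC}$-8 without complements? Our gadgets use complements throughout.
2. What is the classification over $\mathcal{RC}_2$ when the new predicates may be defined by arbitrary $\mathcal{RC}$-formulas?
3. Which of the criteria survive when $\mathcal U$ and $\mathcal S$ may also be applied to regions?

## Appendix A. Brooms in Time

Let $Q$ be a set of valuations. A *conflict* of $Q$ is a minimal set of literals that no member of $Q$ satisfies jointly. The following conditions are well known to be equivalent (Schaefer, 1978; Jeavons, Cohen, & Cooper, 1998):

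- $Q$ is Krom;
- $Q$ is closed under coordinatewise majority of three valuations;
- every conflict of $Q$ has at most two elements.

If $Q$ is Krom, then 'all leaves belong to $Q$' is expressed by a conjunction of $\mathsf{DR}$-atoms.

**Lemma A.1.** *If $R^0$ is Krom, then $R$ is locally Krom and gated.*

**Proof.** A face is obtained from $R^0$ by adding unit clauses, so it is Krom. Now let $S$ be good, $s\in R^0$, and let $\ell\vee m$ be a clause valid in $R^0$. If neither of its variables is constant on $S$, then $s^S$ satisfies the clause because $s$ does. Otherwise one of $\ell,m$ is true throughout $S$, and hence in $s^S$. ❑

An atom $R(\ell_1,\dots,\ell_n)$ with literals $\ell_i$ is itself an intersection relation in its variables. It is immediate from the definitions that it belongs to each of our four classes that contains $R$.

A *history* over $V$ is a map from the flow of time to $\{0,1\}^V$, and a *moving broom* is a nonempty set $B$ of histories. By Theorem 2.1(i), we may regard a model as a nonempty family of moving brooms. An atom without $\bigcirc$ is true at $t$ iff it holds in $B(t)=\{h(t)\mid h\in B\}$ for every $B$ in the family. We write $\boxdot\varphi$ for '$\varphi$ holds at all moments.'

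Every formula of $\mathcal{PTL}\circ\mathcal{RC}_2(\Gamma)$ or $\mathcal{PTL}\circ\mathcal{RC}$ can be transformed in polynomial time into an equisatisfiable formula of the same language in the *normal form*

$$\psi\ \wedge\ \boxdot\Big(\bigcirc\top\to\bigwedge_{X\in\Omega}X'=\bigcirc X\Big).\tag{1}$$

Here no region term of $\psi$ contains $\bigcirc$, and $X\mapsto X'$ is a bijection between disjoint nonempty sets $\Omega,\Omega'$ of variables. To obtain (1), repeatedly replace an innermost term $\bigcirc\varrho$ with $X'$, for fresh $X$ and $X'$, and add $\boxdot(X=\varrho)$ and $\boxdot(\neg\bigcirc\top\to X'=\emptyset)$ to $\psi$.

Let $V$ be the set of variables in (1). A *run* is a history in which $X'$ at $t$ agrees with $X$ at $t+1$, for all $X\in\Omega$ and all $t$ with a successor. When comparing restrictions to $\Omega'$ and $\Omega$, we identify $X'$ with $X$.

**Lemma A.2.** *Let $(S_t)$ be a sequence of $V$-brooms with $S_t|_{\Omega'}=S_{t+1}|_\Omega$ for all consecutive moments. Then there is a set $B$ of runs with $B(t)=S_t$ for all $t$.*

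**Proof.** Take all runs $h$ with $h(t)\in S_t$ for every $t$. Each member of each $S_t$ can be continued, step by step in both directions, to such a run. ❑

## Appendix B. Upper Complexity Bounds

The upper bound in Theorem 3.1(iii) follows from Theorem 2.1(ii). For the other bounds, fix a formula $\varphi$ of the form (1).

### B.1 Border Relations

We follow the completion method of Balbiani and Condotta (2002), which Gabelaia et al. applied to $\mathcal{RC}_2$. The new ingredient is a weight that bounds the length of derived constraints.

Write every member of $\Gamma$ as a conjunction of instances of $\mathsf{DC}$, $\mathsf{DR}$ and $\mathsf J_k$. Choose $\kappa\ge1$ such that $2k\le\kappa$ for every $k$ that occurs. For a set $F$ of literals, let $\mathsf N(F)$ say of a broom that it does not meet all members of $F$.

Let $\mathfrak S$ be a nonempty class of $V$-brooms. Call literals $\ell,m$ *partners* if $\mathsf{DR}(\ell,m)$ holds throughout $\mathfrak S$. A member of $F$ has *weight* $1$ if it has a partner in $F$, possibly itself, and weight $\kappa$ otherwise. The weight of $F$ is the sum of the weights of its members.

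The *theory* $\mathit{Th}(\mathfrak S)$ consists of those constraints $\mathsf{DR}(\ell,m)$, and $\mathsf N(F)$ with $F$ of weight at most $2\kappa$, that hold throughout $\mathfrak S$. Its size is polynomial in $|V|$.

**Lemma B.1.** *Let $\Sigma=\mathit{Th}(\mathfrak S)$ and $\emptyset\ne V'\subseteq V$. Every $V'$-broom satisfying $\Sigma|_{V'}$ is the restriction of a $V$-broom satisfying $\Sigma$.*

**Proof.** Since $\Sigma|_{V'}=\mathit{Th}(\mathfrak S|_{V'})$, it is enough to treat $V=V'\cup\{Z\}$ with $Z\notin V'$. Let $S$ satisfy $\Sigma|_{V'}$.

For $z\in\{Z,-Z\}$, say that a literal $m$ over $V'$ *forces* $z$ if $\mathsf{DR}(m,-z)\in\Sigma$. A leaf forces $z$ if it satisfies such an $m$. Literals that force opposite values are partners, so no leaf of $S$ forces both. Note also that if $\mathsf{DR}(z,z)\in\Sigma$, then every literal over $V'$ forces $-z$. Consequently, any assignment of values of $Z$ to the leaves that respects forcing satisfies all $\mathsf{DR}$-constraints in $\Sigma$.

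We need the following observation:

$$\text{if }\mathsf N(F)\in\Sigma,\ z\in F\text{ and }m\text{ forces }z,\text{ then }\mathsf N\big((F\setminus\{z\})\cup\{m\}\big)\in\Sigma.\tag{2}$$

Indeed, $m\le z$ holds throughout $\mathfrak S$. So the new constraint holds there as well, and replacing $z$ with $m$ takes partners to partners. The weight therefore does not increase.

*Case 1: some leaf forces $Z$ or $-Z$.* If both are forced, by different leaves, take any assignment that respects forcing. If only $z$ is forced, make $z$ true on all leaves. Either way, each of $Z,-Z$ that is met by the extension is forced by a literal met by $S$. If the extension violated some $\mathsf N(F)\in\Sigma$, then at most two applications of (2) would give a constraint in $\Sigma|_{V'}$ violated by $S$.

*Case 2: no leaf forces either.* Both constant assignments respect forcing. Suppose both violate $\Sigma$. Then $\Sigma$ contains $\mathsf N(F\cup\{Z\})$ and $\mathsf N(G\cup\{-Z\})$ for some $F,G\subseteq\mathit{Lit}(S)$.

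The literal $Z$ has no partner in $F\cup\{Z\}$, since otherwise some leaf would force $-Z$. So $F$ has weight at most $\kappa$, and by symmetry so does $G$. Thus $F\cup G$ has weight at most $2\kappa$. Every broom meets $Z$ or $-Z$, so $\mathsf N(F\cup G)$ holds throughout $\mathfrak S$. It therefore belongs to $\Sigma|_{V'}$, yet $S$ violates it, a contradiction. ❑

**Proof of Theorem 3.1(i).** Hardness is inherited from $\mathcal{PTL}$ (Sistla & Clarke, 1985), with atoms $X=\emptyset$ serving as propositional variables.

Every atom $A$ of $\psi$ is a conjunction of $\mathsf{DR}$- and $\mathsf N$-constraints. By the choice of $\kappa$, it holds throughout $\mathfrak S$ iff all these constraints belong to $\mathit{Th}(\mathfrak S)$. We claim that $\varphi$ is satisfiable iff there is a sequence of theories $\Sigma_t$ such that

- $\Sigma_t|_{\Omega'}=\Sigma_{t+1}|_\Omega$ for all consecutive moments, and
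- $\psi$ is satisfied when each atom is read at $t$ as 'all its constraints belong to $\Sigma_t$.'

Given a model, let $\Sigma_t$ be the theory of the class of all its brooms $B(t)$. Conversely, let $\Sigma_t=\mathit{Th}(\mathfrak S_t)$ be such a sequence. By Lemma B.1, each $S\in\mathfrak S_t$ can be continued in both directions to a sequence $(S_u)$ as in Lemma A.2, with $S_t=S$ and $S_u$ satisfying $\Sigma_u$. Collect the resulting moving brooms, for all $t$ and $S$. Their states at any moment $u$ satisfy $\Sigma_u$ and include all of $\mathfrak S_u$. So every atom has the prescribed truth-value, which proves the claim.

A set $\Sigma$ of constraints is a theory iff it has a model and equals the theory of the class of its models. Constraints are inherited by sub-brooms, so only brooms with at most $2\kappa$ leaves have to be inspected. Hence theories can be recognised in polynomial space.

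The standard procedure for $\mathcal{PTL}$ searches a graph of polynomial-size descriptions of moments for a path that fulfils all eventualities. Depending on the flow of time, the path is finite, ultimately periodic, or ultimately periodic in both directions. We add a theory to each description, check that it gives the atoms their guessed truth-values, and check $\Sigma_t|_{\Omega'}=\Sigma_{t+1}|_\Omega$ along edges. The procedure still runs in polynomial space. ❑

### B.2 The Three EXPSPACE Classes

**Proof of Theorem 3.1(ii), upper bound.** In each case we reduce to $\mathcal{PTL}\circ\mathcal{RC}^-$. Recall that $\mathsf{DC}$ and $\mathsf{DR}$ belong to all three classes.

*Hereditary relations.* For a valuation $s$, let $\mu_s$ be the Boolean product of the literals true in $s$. A broom has a point common to the regions $\mu_s$, $s\in S$, iff it includes $S$. So a hereditary relation is equivalent to

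$$\bigwedge_{S\text{ bad}}\Big(\bigcap_{s\in S}\mu_s=\emptyset\Big),\tag{3}$$

which is an $\mathcal{RC}^-$-formula of constant size.

In the other two cases we use only atoms of the form 'every leaf satisfies $\chi$,' where $\chi$ is a Boolean combination of variables and terms $\bigcirc X$. These atoms are available in $\mathcal{PTL}\circ\mathcal{RC}^-$. For formulas built from them, a model is simply a nonempty set of histories, which we call *elements*. Each element will describe an entire moving broom. Conditions that mention the next moment are guarded by $\bigcirc\top$.

*Locally Krom relations.* Let $\pi(S)$ be the set of pairs $\{\ell,m\}$, with $\ell=m$ allowed, that are jointly satisfied by a leaf of $S$. Whether $S$ is good for a locally Krom relation depends only on $\pi(S)$. Indeed, suppose that $S$ is good and $\pi(T)=\pi(S)$. Then $T$ satisfies the Krom clauses defining $[S]$, so $T\subseteq[S]$, and $T$ is good by (b2).

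Call a set $\pi$ of pairs *coherent* if its restriction to any set of at most three variables is $\pi(S)$ for some broom $S$ over these variables. For coherent $\pi$, a partial valuation all of whose pairs lie in $\pi$ extends, with the same property, to any further variable $Z$.

To see this, suppose that both values of $Z$ fail. Then $\{m,Z\}\notin\pi$ and $\{m',-Z\}\notin\pi$, where $m$ is either $Z$ or true in the partial valuation, and $m'$ is either $-Z$ or true in the partial valuation. Take the broom that witnesses coherence on the variables of $m,m',Z$. One of its leaves satisfies those of $m,m'$ that come from the partial valuation. This leaf satisfies $Z$ or $-Z$, a contradiction.

Let $S(\pi)$ consist of all valuations whose pairs lie in $\pi$. It follows that $\pi(S(\pi))=\pi$, and that $S(\pi)|_{V'}$ is determined by $\pi|_{V'}$ for every $V'\subseteq V$.

Now introduce a variable $P_{\ell,m}$ for each pair, so that an element describes a sequence $(\pi_t)$. Require each $\pi_t$ to be coherent and $\pi_t|_{\Omega'}=\pi_{t+1}|_\Omega$. Replace each atom $A$ of $\psi$ with the statement that, for every element, the restriction of $\pi_t$ to the variables of $A$ is $\pi(S)$ for some $S$ satisfying $A$. As $\Gamma$ is fixed, the new formula has polynomial size.

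A model of $\varphi$ gives a model of the new formula by taking $\pi_t=\pi(B(t))$ for each moving broom $B$. Conversely, applying Lemma A.2 to the sequence $(S(\pi_t))$ of each element gives a model of $\varphi$.

*Gated relations.* Introduce a variable $P_\ell$ for each literal $\ell$, and one more variable $L$. An element $e$ describes the sets $\Lambda_e(t)=\{\ell\mid P_\ell\text{ holds of }e\text{ at }t\}$. Impose the following conditions at all moments:

(a) every element satisfies $P_X\vee P_{-X}$, for $X\in V$;

(b) every element satisfies $P_{X'}\leftrightarrow\bigcirc P_X$ and $P_{-X'}\leftrightarrow\bigcirc P_{-X}$, for $X\in\Omega$;

(c) every element satisfies $L\leftrightarrow\bigcirc L$ and $L\to\neg(P_X\wedge P_{-X})$, for $X\in V$;

(d) if some element satisfies $P_\ell$, then some element satisfies $L\wedge P_\ell$.

Replace each atom $A$ of $\psi$ with the statement $A^*$: for every element $e$, the restriction of $\Lambda_e(t)$ to the variables of $A$ is $\mathit{Lit}(S)$ for some $S$ satisfying $A$.

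Given a model of $\varphi$, take an element for each moving broom, with $L$ false, and an element for each of its leaves, with $L$ true. Then (a)–(d) hold, and $A^*$ is equivalent to $A$ by (b1) and (b2).

Conversely, take a model of the new formula. By (a)–(c), the elements satisfying $L$ describe runs over $V$, and by (a) and (d) there is at least one. For such a run $r$ and any element $e$, define a history $r^e$ as follows. If $\Lambda_e(t)$ contains only one of $X,-X$, make that literal true at $t$. Otherwise give $X$ its value in $r(t)$. By (b), $r^e$ is a run. Let $B_e$ consist of all the $r^e$. By (d), $\mathit{Lit}(B_e(t))=\Lambda_e(t)$.

If $A^*$ is false at $t$, then some $B_e(t)$ violates $A$. If $A^*$ is true at $t$, then every one-leaf broom $\{r(t)\}$ satisfies $A$. Since $A$ is gated, so does every $\{r^e(t)\}$, and then every $B_e(t)$ satisfies $A$ by (b2). Thus the $B_e$ form a model of $\varphi$. ❑

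## Appendix C. Lower Complexity Bounds

### C.1 Gadgets

A *gadget* is a conjunction of atoms of $\mathcal{RC}_2(\Gamma)$ without $\bigcirc$, whose variables are divided into *interface* and *auxiliary* ones. Only the interface is displayed, and every occurrence of a gadget has fresh auxiliary variables. A gadget *admits* a broom over its interface if this broom is the restriction of a broom satisfying the gadget. Such an extension may split a leaf into several.

**Lemma C.1.** *Let $B$ be a moving broom. Suppose that, for some pairs consisting of an occurrence of a gadget and a moment $t$, the restriction of $B(t)$ to the interface has been extended to the auxiliary variables. Then $B$ is the restriction of a moving broom that realises all these extensions. The same holds for brooms without time.*

**Proof.** Take all histories that restrict to a member of $B$ and lie in the chosen extension for every such pair. The choices of auxiliary values for different pairs are independent, so all the restrictions are as required. ❑

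A broom $S\subseteq R^0$ is *minimal bad* if it is bad and its proper nonempty subsets are good. It then has at least two leaves. Below, $\bar x$ is a tuple of auxiliary variables used as the arguments of $R$, and literals over the variables of $R$ are read as literals over $\bar x$.

**Lemma C.2.** *Let $R\in\Gamma$.*

(i) *Suppose a minimal bad broom $S=\{s_1,\dots,s_k\}$ is contained in a good broom. Then there is a gadget $\mathsf{Gen}(u_1,\dots,u_k;y)$ such that:*

- *every broom that satisfies it and meets all the $u_j$ meets $y$;*
- *it admits every broom in which no leaf satisfies two of the $u_j$, provided that some $u_j$ is not met or some leaf satisfies $y$ but no $u_j$.*

(ii) *Suppose $R$ is not locally Krom. Then there is a gadget $\mathsf{Or}(a,b,c)$ such that:*

- *it forces $a\vee b\vee c$ on every leaf;*
- *it admits every broom whose leaves satisfy $a\vee b\vee c$ and one of whose leaves satisfies $a\wedge b\wedge c$;*
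- *if all two-element subsets of good brooms are good, it also admits every broom in which two of $a,b,c$ cover the leaves.*

(iii) *Suppose $R$ is not gated. Then there is a gadget $\mathsf{Sw}(c;a,b)$ such that:*

- *it forces $\neg(c\wedge a\wedge b)$ on every leaf;*
- *it admits every broom that does not meet $c$;*
- *it admits every broom in which all leaves satisfy $c$, no leaf satisfies $a\wedge b$, and some leaf satisfies neither $a$ nor $b$.*

**Proof.** (i) Let $T\supseteq S$ be good. The gadget consists of $R(\bar x)$, the atoms $u_j\le\ell$ for all $\ell$ true in $s_j$, and the atoms $\ell\le y$ for all $\ell\notin\mathit{Lit}(S)$. If all the $u_j$ are met, then the restriction to $\bar x$ is a good broom including $S$. By (b2), it meets a literal outside $\mathit{Lit}(S)$, and so $y$ is met.

To extend a given broom, put $\bar x=s_i$ on the leaves satisfying $u_i$. If some $u_j$ is not met, give the remaining leaves a fixed value in $S\setminus\{s_j\}$. The restriction to $\bar x$ is then a proper subset of $S$, and so is good. Otherwise, split a leaf that satisfies $y$ but no $u_j$ into leaves carrying all values in $T$, and give the remaining leaves the value $s_1$. The restriction to $\bar x$ is then $T$.

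(ii) Take a good $S$ and a conflict $F$ of $[S]$ with $|F|\ge3$. Choose distinct $\alpha,\beta\in F$. The gadget consists of $R(\bar x)$, the atoms $\ell=\emptyset$ for $\ell\notin\mathit{Lit}(S)$, and

$$-\alpha\le a,\qquad-\beta\le b,\qquad-\ell\le c\quad\text{for }\ell\in F\setminus\{\alpha,\beta\}.$$

On every leaf, $\bar x$ lies in $[S]$ and so falsifies a member of $F$. This gives $a\vee b\vee c$.

By the minimality of $F$, there are $s_a,s_b,s_c\in[S]$ that each falsify exactly one member of $F$: respectively $\alpha$, $\beta$ and a third literal. A leaf satisfying $a$ may receive the value $s_a$, and likewise for $b$ and $c$. A leaf satisfying $a\wedge b\wedge c$ may be split so as to receive all values in $[S]$, and then the restriction to $\bar x$ is the good broom $[S]$. If two of $a,b,c$ cover the leaves, then at most two values are needed, which gives the last claim.

(iii) Take a good $S$ and $s\in R^0$ with $s^S\notin R^0$. Consider the literals true in $s$ whose variables are not constant on $S$. No member of $[S]$ satisfies all of them, since it would equal $s^S$. So they include a conflict $F$ of $[S]$. Each of them is met by $S$, whence $|F|\ge2$. Choose $\alpha\in F$. The gadget consists of $R(\bar x)$ and

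$$c\le\ell\ \text{ for }\ell\text{ true throughout }S,\qquad a\le\alpha,\qquad b\le\ell\ \text{ for }\ell\in F\setminus\{\alpha\}.$$

On a leaf satisfying $c\wedge a\wedge b$, the value of $\bar x$ would lie in $[S]$ and satisfy $F$, which is impossible.

If $c$ is not met, put $\bar x=s$ everywhere. In the last case, give the $a$-leaves a value in $[S]$ satisfying $\alpha$, and the $b$-leaves a value in $[S]$ satisfying $F\setminus\{\alpha\}$. Split the remaining leaves so that they carry all values in $[S]$. ❑

To use $\mathsf{Gen}$, we must be able to demand a broom that meets $k$ given regions. A *$k$-register* is a tuple $\bar u=(u_1,\dots,u_k)$ of variables. A broom over some $k$-registers is *standard* if its leaves can be listed as $0,1,\dots,k$, possibly with repetitions, so that every register $\bar u$ is either

- *on*: each $u_j$ is true exactly at leaf $j$; or
- *off*: each $u_j$ is false everywhere.

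A *$k$-marker* is a formula $\mathsf{Mark}(\bar u)=\Phi(\bar u)\wedge\neg A$, where $\Phi$ is a gadget and $A$ is an atom over its interface and auxiliary variables, such that:

**(m1)** every broom that satisfies $\Phi$ and violates $A$ meets all the $u_j$;

**(m2)** the standard broom with $\bar u$ on has an extension that satisfies $\Phi$ and violates $A$, and the standard broom with $\bar u$ off has an extension that satisfies $\Phi$.

For $k\le2$, the formula $\neg\mathsf{DC}(u_1,u_k)$ is a $k$-marker. For larger $k$, markers have to be extracted from $\Gamma$.

Call a minimal bad broom $S$ *critical* if every bad $T\subseteq[S]$ has $\mathit{Lit}(T)=\mathit{Lit}(S)$. For every bad $S_0\subseteq R^0$ there is a critical $S\subseteq[S_0]$: first minimise $\mathit{Lit}(S)$ and then $S$.

**Lemma C.3.** (i) *If $R\in\Gamma$, $R^0$ is Krom, and $R$ has a critical broom with $k$ leaves, then there is a $k$-marker.*

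(ii) *Suppose $\Gamma$ contains a non-hereditary relation and a relation that is not locally Krom. Then, for some $k$, there are both a gadget $\mathsf{Gen}(u_1,\dots,u_k;y)$ and a $k$-marker.*

**Proof.** (i) Let $S=\{s_1,\dots,s_k\}$ be critical; we may assume $k\ge3$. By minimality and (b2), each $s_j$ satisfies a literal $\ell_j$ that is false on the other leaves. The majority $o$ of $s_1,s_2,s_3$ lies in the Krom set $[S]$ and falsifies every $\ell_j$.

Let $\Phi$ say that $\bar x\in[S]$ on all leaves and that $\ell_j\le u_j$ for all $j$. Let $A=R(\bar x)$. Then (m1) holds because $S$ is critical. For (m2), if $\bar u$ is on, put $\bar x=s_j$ on leaf $j\ge1$ and $\bar x=o$ on leaf $0$. The broom $S\cup\{o\}$ is bad by (b2). If $\bar u$ is off, put $\bar x=o$ everywhere.

(ii) If some good broom of some member of $\Gamma$ has a bad two-element subset, take $k=2$ and apply Lemma C.2(i). Assume from now on that there is no such subset.

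We first show that, for every set $Q$ of valuations, some gadget admits exactly the brooms contained in $Q$. Start with the equation $x\oplus y\oplus z=1$, which is the projection of the system

$$x\oplus r_0\oplus r_1=0,\qquad y\oplus r_1\oplus r_2=0,\qquad z\oplus r_2\oplus r_0=1.$$

Write each of these three equations as four clauses of length three, and impose each clause by $\mathsf{Or}$. Given a broom of solutions to $x\oplus y\oplus z=1$, split every leaf into its two extensions to $r_0,r_1,r_2$. Consider the first equation; the other two are similar.

- If $x$ is not constant, then all four solutions of the equation occur. Each clause excludes one non-solution. The opposite valuation is a solution, and it makes all three literals of the clause true.
- If $x$ is constant, then in each clause either the literal of $x$ or the other two literals cover the leaves.

In both cases Lemma C.2(ii) applies, so we have a gadget for $x\oplus y\oplus z=1$. Adding $x\le a$, $y\le b$ and $z\le c$ gives a gadget for the clause $a\vee b\vee c$. Finally, every $Q$ is a projection of a conjunction of such clauses, and Lemma C.1 combines their gadgets.

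Now take a non-hereditary $R\in\Gamma$ and a minimal bad $S=\{s_1,\dots,s_k\}$ inside a good broom. Let $\mathsf{Gen}$ be the corresponding gadget. Using the gadgets just constructed, let $\Phi$ say that every leaf satisfies

$$\bar x\in S\qquad\text{and}\qquad v_{ij}\leftrightarrow(\bar x=s_i\wedge\neg u_j)\quad\text{for }1\le i,j\le k.$$

Add to $\Phi$ the gadgets $\mathsf{Gen}(v_{1j},\dots,v_{kj};u_j)$ for all $j$, and let $A=R(\bar x)$.

If a broom satisfies $\Phi$ and violates $A$, then its restriction to $\bar x$ is all of $S$. Were $u_j$ not met, all the $v_{ij}$ would be met, and $\mathsf{Gen}$ would give a contradiction. This proves (m1).

For (m2), suppose $\bar u$ is on. Split leaf $0$ into leaves with $\bar x=s_1,\dots,s_k$, and put $\bar x=s_1$ on the other leaves. For fixed $j$, no leaf satisfies two of the $v_{ij}$, and leaf $j$ satisfies $u_j$ but no $v_{ij}$. If $\bar u$ is off, put $\bar x=s_1$ everywhere, so that no $v_{2j}$ is met. In both cases Lemma C.2(i) applies. ❑

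### C.2 EXPSPACE-Hardness

An *$n$-test* for $k$-registers is a gadget $\mathsf{Test}_n(\bar y^1,\dots,\bar y^n)$ such that:

**(t1)** no broom satisfying it has leaves $b_1,\dots,b_k$ with $y^i_j$ true at $b_j$ for all $i$ and $j$;

**(t2)** it admits every standard broom in which at least one register is off.

**Lemma C.4.** *If $R\in\Gamma$ is not a border relation then, for some $k$, there are a $k$-marker and $n$-tests for $k$-registers, for all $n\ge2$. The tests can be constructed in time polynomial in $n$.*

**Proof.** We distinguish three cases. The first two share a construction, for which we first collect the data.

*Case 1: $R^0$ is not Krom.* Put $k=1$. Take a conflict $F$ of $R^0$ with $|F|\ge3$, choose distinct $\alpha,\beta\in F$, and let $G_1=F\setminus\{\alpha,\beta\}$. By minimality, there are $p_1,q_1,o\in R^0$ satisfying $G_1\cup\{\alpha\}$, $G_1\cup\{\beta\}$ and $\{\alpha,\beta\}$, respectively.

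*Case 2: $R^0$ is Krom and $R$ is hereditary.* Call a set of literals *forbidden* if no good broom meets all its members. If $S$ is critical, then $\mathit{Lit}(S)$ is forbidden. Indeed, a good $T$ meeting all of it would give $S\subseteq[T]$, contrary to heredity. Choose a minimal forbidden set $F_S\subseteq\mathit{Lit}(S)$ for each critical $S$.

A broom is good iff it is contained in $R^0$ and does not meet all members of any $F_S$. This is because the face of every bad subset of $R^0$ contains a critical broom.

Call a member of $F_S$ *free* if, together with any member of $F_S$, it is satisfied by some valuation in $R^0$. If $|F_S|\le2$, the condition imposed by $F_S$ is a $\mathsf{DC}$-atom. Suppose $F_S$ is larger and has at most one free member. Then, on subsets of $R^0$, this condition is an instance of some $\mathsf J_m$. Use the free member, or any member if none is free, as the first argument, and pair every other member with one that is incompatible with it in $R^0$.

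Since $R$ is not a border relation, there must be a critical $S=\{s_1,\dots,s_k\}$ such that $F=F_S$ has at least three members, two of which, $\alpha$ and $\beta$, are free. Lemma C.3(i) gives a $k$-marker. Let $G_j$ consist of the members of $F\setminus\{\alpha,\beta\}$ true in $s_j$. The sets $G_j$ cover $F\setminus\{\alpha,\beta\}$.

By the minimality of $F$, some good $T$ meets all of $F\setminus\{\beta\}$. Let $C$ be the set of literals true throughout $T$. Any two literals in $C\cup G_j\cup\{\alpha\}$ are jointly satisfiable in $R^0$:

- if one of them is in $C$, use a leaf of $T$;
- if both are in $G_j$, use $s_j$;
- otherwise use the fact that $\alpha$ is free.

As $R^0$ is Krom, there is $p_j\in[T]$ satisfying $G_j\cup\{\alpha\}$. By heredity, $\{p_1,\dots,p_k\}$ is good. Symmetrically, there is a good broom $\{q_1,\dots,q_k\}$ with $q_j$ satisfying $G_j\cup\{\beta\}$. Finally, some $o\in R^0$ satisfies both $\alpha$ and $\beta$.

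*The test in Cases 1 and 2.* Take auxiliary tuples $\bar x^1,\dots,\bar x^n$, and write $\ell^i$ for the copy of a literal $\ell$ over $\bar x^i$. The test consists of the atoms

$$R(\bar x^i),\qquad y^i_j\le\ell^i\ \ (\ell\in G_j),\qquad-\alpha^1=\emptyset,\qquad-\beta^i\le\alpha^{i+1}\ \ (i<n),\qquad-\beta^n=\emptyset.$$

Suppose there are leaves $b_j$ as in (t1). In Case 1, if $\alpha^i$ is true at $b_1$, then $\beta^i$ is false at $b_1$, because $F$ is a conflict. In Case 2, if $\alpha^i$ is true on all leaves, then $\beta^i$ is false on all leaves, because $F$ is forbidden. In either case, induction on $i$ contradicts $-\beta^n=\emptyset$.

For (t2), let $\bar y^m$ be off. Put $\bar x^m=o$ on all leaves. On leaf $j\ge1$, put $\bar x^i=p_j$ for $i<m$ and $\bar x^i=q_j$ for $i>m$. Give leaf $0$ the same auxiliary values as leaf $1$. All atoms of the test then hold.

*Case 3: $R^0$ is Krom and $R$ is not hereditary.* Some good $T$ has a bad subset, so the good broom $[T]$ contains a critical broom, say with $k\ge2$ leaves. Lemmas C.2(i) and C.3(i) give $\mathsf{Gen}$ and a $k$-marker. Let $z_1=y^1_1$, take auxiliary variables $z_2,\dots,z_n$, and define the test as

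$$\bigwedge_{i=2}^n\mathsf{Gen}(z_{i-1},y^i_2,\dots,y^i_k;\,z_i)\ \wedge\ z_n=\emptyset.$$

If all the $y^i_j$ are met, then by induction all the $z_i$ are met. This gives (t1).

For (t2), let $\bar y^m$ be the first register that is off. Split leaf $0$ into leaves $0_1,\dots,0_n$. For $i\ge2$, make $z_i$ true exactly at $0_i$ if $i<m$, and nowhere if $i\ge m$. No leaf satisfies two inputs of the same copy of $\mathsf{Gen}$. For $2\le i<m$, leaf $0_i$ satisfies the output of the $i$th copy and none of its inputs. For $i\ge m$, one of the inputs $z_{i-1}$ and $y^i_2$ is not met. So Lemma C.2(i) applies to every copy. ❑

**Proof of Theorem 3.1(ii), lower bound.** As in the proof of Gabelaia et al. for $\mathcal{BRCC}$-8, we lay out a corridor tiling along the flow of time. The following problem is EXPSPACE-complete (Chlebus, 1986; van Emde Boas, 1997). We are given a finite set of tile types, two distinguished types, and $n$ in unary. We ask whether some grid with $m\ge1$ columns and $2^n$ rows can be tiled so that its top and bottom edges are white and the distinguished types occupy its two bottom corners.

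Represent the cell in column $i$ and row $j$ by the moment $i\cdot2^n+j$, counting from the moment of evaluation. Use propositional variables $\mathsf{range}$, $\mathsf q_1,\dots,\mathsf q_n$, $\mathsf e$ and one variable $\mathsf d$ for each tile type, all simulated by atoms $X=\emptyset$. A standard polynomial-size $\mathcal{PTL}$-formula $\theta$ says the following:

- $\mathsf{range}$ holds for exactly the first $m\cdot2^n$ moments, for some $m\ge1$;
- at these moments the $\mathsf q_i$ give the row number, $\mathsf e$ gives the parity of the column, and exactly one tile variable is true;
- all tiling conditions hold, except possibly the matching of horizontal neighbours.

Call $\mathsf q_i$ and $\neg\mathsf q_i$ *row labels*, $\mathsf e$ and $\neg\mathsf e$ *parity labels*, and the tile variables *tile labels*. With $k$ from Lemma C.4, take $k$-registers $\bar u,\bar z^1,\dots,\bar z^n$ and a $k$-register $\bar y^\lambda$ for each label $\lambda$. Inclusions between registers are understood componentwise. Add to $\theta$ the requirement that the following hold at all moments in range:

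$$\mathsf{Mark}(\bar u)\ \wedge\ \bigwedge_\lambda\big(\lambda\to\bar u\le\bar y^\lambda\big);\tag{4}$$

$$\bigcirc\mathsf{range}\to\bar y^\lambda\le\bigcirc\bar y^\lambda\qquad\text{for row and tile labels }\lambda;\tag{5}$$

$$\bigcirc\mathsf{range}\wedge(\lambda\vee\neg\bigcirc\lambda)\to\bar y^\lambda\le\bigcirc\bar y^\lambda\qquad\text{for parity labels }\lambda;\tag{6}$$

$$\lambda\to\bar y^\lambda\le\bar z^i\qquad\text{for }\lambda\in\{\mathsf q_i,\neg\mathsf q_i\};\tag{7}$$

$$\neg\lambda\wedge\mathsf d'\to\mathsf{Test}_{n+2}(\bar y^\lambda,\bar y^{\mathsf d},\bar z^1,\dots,\bar z^n).\tag{8}$$

In (8), $\lambda$ ranges over parity labels, and $\mathsf d,\mathsf d'$ range over tile types such that $\mathsf d'$ cannot be the right neighbour of $\mathsf d$.

Suppose the resulting formula has a model, and let $t$ and $t+2^n$ be in range. By (4) and (m1), some moving broom has leaves $b_1,\dots,b_k$ such that $b_j$ satisfies $y^\lambda_j$ at $t$, for every label $\lambda$ true at $t$. By (5) and (6), this remains so at $t+2^n$. The two moments have the same row number and opposite parities. By (7), $b_j$ satisfies all the $z^i_j$ at $t+2^n$. So (8) and (t1) imply that the two tiles match.

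Conversely, let a tiling be given, and interpret the propositional variables accordingly. For each $t$ in range, define a moving broom $B_t$ with leaves $0,\dots,k$ that is standard at every moment:

- $\bar u$ is on at $t$ only;
- for a row or tile label $\lambda$, the register $\bar y^\lambda$ is always on if $\lambda$ holds at $t$, and always off otherwise;
- for a parity label $\lambda$, the register $\bar y^\lambda$ is on at $t'$ iff $\lambda$ holds at $t$ and $t'$ lies in the column of $t$ or in the next one;
- $\bar z^i$ copies $\bar y^{\mathsf q_i}$ or $\bar y^{\neg\mathsf q_i}$, according to the current value of $\mathsf q_i$.

All inclusions in (4)–(7) hold. Suppose the premise of (8) holds at $t'$ and all its registers are on in $B_t(t')$. Then $t'=t+2^n$ and the tile at $t$ is $\mathsf d$, contradicting the correctness of the tiling. So one of these registers is off. Now (m2), (t2) and Lemma C.1 supply values for the auxiliary variables. ❑

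*Remark* C.5. Finiteness of $\Gamma$ is needed in Theorem 3.1(i). For $2$-registers, $\mathsf J_n(y^1_1;y^1_1,y^1_2,\dots,y^n_1,y^n_2)$ is an $n$-test. Hence the logic with all the $\mathsf J_n$ at once is EXPSPACE-hard. Being a fragment of $\mathcal{PTL}\circ\mathcal{RC}^-$, it is EXPSPACE-complete.

### C.3 2EXPSPACE-Hardness

**Proof of Theorem 3.1(iii), lower bound.** Now $\Gamma$ contains a non-hereditary relation, a relation that is not locally Krom, and a non-gated relation. Lemmas C.2 and C.3(ii) provide $\mathsf{Or}$ and $\mathsf{Sw}$ and, for one and the same $k$, the gadget $\mathsf{Gen}$ and a marker $\mathsf{Mark}$. We reduce the satisfiability problem for $\mathcal{PTL}\circ\mathcal{RC}$.

Let $\varphi$ be a $\mathcal{PTL}\circ\mathcal{RC}$-formula of the form (1). We may assume that $\psi$ is built from statements $E$ of the form '$\tau$ is nonempty,' and that one of its conjuncts is such a statement with $\tau$ denoting the whole space.

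The root of a broom lies in $\varrho$ iff some leaf satisfies $\varrho$, and in $\mathbf I\varrho$ iff no leaf satisfies $-\varrho$. Whether a leaf lies in $\tau$ is a propositional property of the leaf. So we can compute in polynomial time a nonempty set $\Xi$ of propositional formulas over $V$ and, for each $E$, a Boolean formula $\beta_E$ with the following property. A broom satisfies $E$ iff $\beta_E$ is true when its variables are read as the statements 'some leaf satisfies $\chi$,' for $\chi\in\Xi$.

We introduce the following variables:

- a variable $w$, whose leaves are called *working*;
- a $k$-register $\bar u$, and a $k$-register $\bar v^E$ for each $E$;
- *flags* $c_\chi$ for $\chi\in\Xi$ and $c_E$ for each $E$, with a copy $\hat c$ of every flag $c$;
- variables $y_\chi$ and $\hat y_\chi$ for $\chi\in\Xi$.

Working leaves will form the simulated brooms. The other leaves will ensure that the gadgets admit the intended models.

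Consider the propositional formula

$$\bigwedge_{\chi\in\Xi}\Big((\chi\to\hat c_\chi)\wedge(\hat y_\chi\wedge\hat c_\chi\to\chi)\Big)\ \wedge\ \bigwedge_E\Big(\hat c_E\leftrightarrow\beta_E\big((\hat c_\chi)_{\chi\in\Xi}\big)\Big).\tag{9}$$

With fresh variables, write (9) as the projection of a polynomial-size set $\Delta$ of non-tautological clauses $\ell_1\vee\ell_2\vee\ell_3$, in which literals may be repeated.

Let $\psi^*$ result from $\psi$ by replacing each $E$ with $c_E\ne\emptyset$. Let $\varphi^*$ be the conjunction of $\psi^*$ with the following formulas, each prefixed by $\boxdot$:

$$\bigcirc\top\to\Big(w=\bigcirc w\ \wedge\ \bar u=\bigcirc\bar u\ \wedge\bigwedge_{X\in\Omega}X'=\bigcirc X\Big);\tag{10}$$

$$\mathsf{Or}(-w,\ell_1,g)\wedge\mathsf{Or}(-g,\ell_2,\ell_3)\qquad\text{for each clause of }\Delta,\text{ with its own fresh }g;\tag{11}$$

$$\mathsf{DC}(c,-c)\wedge\mathsf{Sw}(c;w,-\hat c)\wedge\mathsf{Sw}(-c;w,\hat c)\qquad\text{for each flag }c;\tag{12}$$

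$$\mathsf{Gen}(\bar u;y_\chi)\ \wedge\ y_\chi\le w\ \wedge\ y_\chi\le\hat y_\chi\qquad\text{for each }\chi\in\Xi;\tag{13}$$

$$c_E\ne\emptyset\ \to\ \mathsf{Mark}(\bar v^E)\ \wedge\ \bar v^E\le\bar u\ \wedge\ v^E_1\le c_E\qquad\text{for each }E.\tag{14}$$

The formula $\varphi^*$ is computable in polynomial time. We show that it is satisfiable iff $\varphi$ is.

($\Rightarrow$) In a model of $\varphi^*$, call a moving broom *seeded* if it meets all the $u_j$. By (10), neither being seeded nor being a working leaf depends on time. For a seeded $B$, let $B^w$ be the set of its working leaves, restricted to $V$. It is nonempty by (13), and it consists of runs by (10).

Fix a seeded $B$ and a moment $t$. By (12), every flag is constant on $B(t)$ and agrees with its copy on working leaves. By (11), working leaves satisfy (9). Hence, if a working leaf satisfies $\chi$, then $c_\chi$ is true. Conversely, suppose $c_\chi$ is true. By (13), some working leaf satisfies $\hat y_\chi$, and by (9) this leaf satisfies $\chi$. It follows that $c_E$ is true on $B(t)$ iff $B^w(t)$ satisfies $E$.

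By (14) and (m1), $c_E\ne\emptyset$ holds at $t$ iff $c_E$ is true on some seeded broom. Seeded brooms exist, because $\psi^*$ has a conjunct of the form $c_E\ne\emptyset$. Therefore the moving brooms $B^w$, for seeded $B$, form a model of $\varphi$.

($\Leftarrow$) Take a model of $\varphi$. We enlarge each of its moving brooms $B$.

The old leaves become the working leaves, and they falsify all the $u_j$. On these leaves, at moment $t$:

- $c_\chi$ and $\hat c_\chi$ are true iff some leaf of $B(t)$ satisfies $\chi$;
- $c_E$ and $\hat c_E$ are true iff $B(t)$ satisfies $E$;
- $y_\chi$ and $\hat y_\chi$ have the value of $c_\chi\to\chi$.

Then each $y_\chi$ is true on some working leaf. Moreover, (9) holds on working leaves, so the fresh variables of $\Delta$ can be given values that satisfy $\Delta$.

Next add, as *idle* leaves, all histories with the following properties:

- $w$ and all the $y_\chi$ are always false;
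- one fixed $u_j$ is always true, and the others are always false;
- the flags have the same values as on the working leaves;
- the restriction to $V$ is a run.

The variables of $\Delta$ are those in $V$, the variables with hats, and the fresh ones. So, at every moment, *every* valuation of the variables of $\Delta$ occurs on an idle leaf. Finally, let $\bar v^E$ equal $\bar u$ at the moments when $c_E$ is true on this broom, and let it be false everywhere at the other moments.

Now $\psi^*$, (10), the atoms $\mathsf{DC}(c,-c)$ and all the displayed inclusions hold. By Lemma C.1, it remains to check the gadgets one at a time.

For (11), put $g=\neg\ell_1$ on working leaves and make $g$ false on idle ones. Split an idle leaf satisfying $\ell_1\wedge\ell_2\wedge\ell_3$ so that it carries both values of $g$. Both clauses then hold on all leaves, and each has a leaf on which all its literals are true. So Lemma C.2(ii) applies.

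For (12), consider $\mathsf{Sw}(c;w,-\hat c)$; the other gadget is symmetric. If $c$ is false, then it is not met. If $c$ is true, then no working leaf satisfies $-\hat c$, and some idle leaf satisfies neither $w$ nor $-\hat c$. So Lemma C.2(iii) applies.

For (13), no leaf satisfies two of the $u_j$, and some working leaf satisfies $y_\chi$ but no $u_j$. So Lemma C.2(i) applies.

For (14), the restriction of each broom to $\bar v^E$ is standard, and the register is on exactly when $c_E$ is true. If $c_E\ne\emptyset$, it is on in at least one broom, and (m2) makes $\mathsf{Mark}(\bar v^E)$ true.

Thus $\varphi^*$ is satisfiable, and the lower bound follows from Theorem 2.1(ii). ❑

## Appendix D. Examples and Corollaries

We first justify Table 1, writing valuations in the order $XYZ$. Recall that a border relation belongs to all the other three classes.

*Rows 1 and 2.* These relations are $\mathsf J_2(X;X,-X,Y,-Y)$ and $\mathsf J_1(Z;X,Y)$.

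*Row 3.* Here $R^0$ contains all valuations, and a broom is bad iff it meets all of $F=\{X,Y,Z,-Z\}$. So $R$ is hereditary, locally Krom and gated. The construction in Case 2 of Lemma C.4 applies with $S=\{110,111\}$, $\alpha=X$ and $\beta=Y$. The logic is therefore EXPSPACE-hard, and by Theorem 3.1(i) the relation is not a border relation.

*Row 4.* The set $R^0$ is Krom. The broom $\{00,01,11\}$ is good, while its subset $\{01,11\}$ is bad.

*Row 5.* The good brooms are the nonempty subsets of $R^0=\{000,110,101,111\}$. This set is not Krom, since the majority of its first three members is $100$. Also $s^S=100$ for $S=\{000,110\}$ and $s=101$.

*Row 6.* On a good broom $Z$ is constant, so its face has at most two non-constant variables and is Krom. The good broom $\{000,010,110\}$ has the bad subset $\{000,010\}$. For $S=\{001,111\}$ and $s=100$ we get $s^S=101\notin R^0$.

*Row 7.* Here $R^0$ consists of all valuations except $000$. A good broom either has one leaf or has no constant variable, so $R$ is gated. The set $R^0$ is itself a good broom. It is not Krom, and it has the bad subset $\{100,110\}$.

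*Row 8.* The set $R^0$ consists of all valuations except $110$. It is a good broom, it is not Krom, and it has the bad subset $\{100,010\}$. For the good broom $S=\{100,111\}$ and $s=010$ we get $s^S=110$.

**Proof of Corollary 3.2.** The four entries that involve no boundary are $\mathsf{DR}$-atoms over literals, and the entry with two boundaries is row 1. Each of the other four entries is row 4, up to swapping and complementing arguments, so it is not a border relation. For a binary relation, $R^0$ is always Krom. Lemma A.1 and Theorem 3.1 now give all the claims.

For the remark after the corollary, note that $\mathsf{DC}(\ell,m)$ is the conjunction of $\mathsf{DR}(\ell,m)$ with $\partial\ell\cap\partial m=\emptyset$. ❑

**Proof of Corollary 3.3.** The formula $\mathsf{EC3}(X,Y,Z)$ is equivalent to

$$\mathsf{DR}(X,Y)\wedge\mathsf{DR}(Y,Z)\wedge\mathsf{DR}(X,Z)\wedge\neg\mathsf J_1(Z;X,Y),$$

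so Theorem 3.1(i) applies with $\Gamma=\{\mathsf J_1\}$. The second claim is row 8. ❑

**Proof of Corollary 3.4.** If all the predicates are conjunctions of atomic $\mathcal{RC}^-$-formulas, apply Theorem 2.1(ii).

Otherwise, let $A(X_1,\dots,X_n)$ be a predicate that is not. The family of brooms satisfying $A$ is not closed under nonempty subsets, since otherwise (3) would define $A$. Take a variable $Y_s$ for each $s\in\{0,1\}^n$. Let $A^*$ say that the $Y_s$ have pairwise disjoint interiors and cover the space, and that $A$ holds of the unions $X_i=\bigcup_{s_i=1}Y_s$.

The brooms satisfying $A^*$ are the sets of unit vectors $\{e_s\mid s\in S\}$ such that $S$ satisfies $A$. This family has property (b1), because the value of a term at a leaf depends only on that leaf. It has property (b2), because a set of unit vectors is determined by the literals it meets. So $A^*$ is equivalent to a non-hereditary intersection relation.

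The extended logic expresses both $A^*$ and the relation in row 5, which is neither locally Krom nor gated. It is therefore 2EXPSPACE-hard by Theorem 3.1(iii). The upper bound follows from Theorem 2.1(ii). ❑
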